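# Tight Approximation Guarantees for Active Learning of Multi-Output Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how well a polynomial-time algorithm can choose $N$ sampling locations and measurement types to reduce the posterior joint entropy of a target phenomenon in a *multi-output Gaussian process* (MOGP). Zhang et al. (2016) proved that greedy selection achieves a factor $1-1/e$, up to an additive loss $N\epsilon$, under a near-submodularity condition. We give a deterministic algorithm that needs no such condition and has no additive loss. Its factor depends on $\kappa\ge1$, the largest variance of an auxiliary measurement given the target measurements, in units of its noise variance. Up to an arbitrarily small constant, the factor is $\min\{\alpha(\kappa),0.73\}$ for an explicit function $\alpha$, which exceeds $1-1/e$ for $\kappa\le3/2$ and equals $1/\kappa$ for $\kappa\ge2$. No efficient algorithm can beat $\alpha(\kappa)$ for any $\kappa>1$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$, so the guarantee is optimal for every $\kappa\ge6/5$. With at least $2N$ observations allowed, our upper and lower bounds match for every $\kappa>1$. Under the original condition, we raise the original factor from $1-1/e$ to arbitrarily near $0.73$.

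## 1 Introduction

In environmental monitoring, a quantity of interest can often be inferred from other quantities that are measured more accurately. A sampling plan must then specify what to measure as well as where. Zhang, Hoang, Low, and Kankanhalli (2016) posed this as active learning of an MOGP: choose a set $X$ of $N$ observations that maximizes the reduction $F(X)$ in the entropy of the target phenomenon. Their main theorem states that, under a condition making $F$ $\epsilon$-submodular, the greedy selection $X$ and the optimal selection $X^*$ satisfy

$$F(X)\ge(1-1/e)\,(F(X^*)-N\epsilon).\tag{1}$$

The additive loss matters most when auxiliary measurements are useful. The condition forces $\epsilon$ to be at least the gain of every auxiliary observation (Appendix H), so (1) is vacuous whenever $X^*$ consists of auxiliary observations. The obstacle is that these observations carry variation unrelated to the target. Several of them can cancel this variation, and are then worth more together than apart.

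We measure the unrelated variation by one number $\kappa$ (Section 2). Although $F$ is a difference of log-determinants, a change of variables makes its continuous extension concave (Section 3). We maximize a penalized form of this extension and round it by comparing two determinantal point processes. This yields a purely multiplicative guarantee, and a reduction from label cover shows that it is optimal outside a small range of parameters (Section 4). For every $\kappa$, the factor also exceeds the best bound in terms of $\kappa$ that the weak-submodularity theorem of Das and Kempe (2018) can give (Section 5).

## 2 Modeling Coexisting Phenomena

**Gaussian Model.** There are $M$ measurement types, and $t$ is the target type. Let $V_i$ be a finite set of tuples $v=\langle x,i\rangle$ of a location and the type $i$. Put $V=\bigcup_iV_i$ and $V_{\text{-}t}=V\setminus V_t$. For $X\subseteq V$, put $X_t=X\cap V_t$ and $X_{\text{-}t}=X\setminus V_t$.

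Each measurement $Y_v$ is a signal plus independent Gaussian noise of variance $\sigma_{n_i}^2>0$, and the signals are jointly Gaussian with known covariance. This covers the convolved MOGP (CMOGP) and its sparse PITC approximation (Álvarez and Lawrence 2011). We write $\Sigma_{vv|A}$ for the variance of $Y_v$ given $Y_A$, and $|\cdot|$ for determinants and cardinalities. Logarithms are natural.

Our only further assumption is $\sigma_{n_t}^2\ge(2\pi e)^{-1}$. Zhang et al. assume this for all types, to make their criterion nondecreasing.

**Residual Ratio.** Observations are selected from a given set $W\subseteq V$, usually $W=V$.

**Definition 1.** An instance has *residual ratio* $\kappa\ge1$ if $\Sigma_{vv|V_t}\le\kappa\,\sigma_{n_i}^2$ for every auxiliary tuple $v=\langle x,i\rangle\in W$.

The least such $\kappa$ is computed by one matrix inversion. It is at most one plus the largest auxiliary signal-to-noise ratio. It is close to $1$ when the target measurements nearly determine the auxiliary signals, however strong those signals are.

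## 3 Active Learning of MOGP

The criterion of Zhang et al. can be written as

$$F(X)=H(Y_{V_t})-H(Y_{V_t\setminus X_t}|Y_X)=H(Y_X)-H(Y_{X_{\text{-}t}}|Y_{V_t})\tag{2}$$

(Appendix A). Let $X^*$ maximize $F$ over $X\subseteq W$ with $|X|\le N$.

**Exploiting the Determinant Structure.** Multiply the target measurements by $\sqrt{2\pi e}$, and divide each auxiliary measurement by $\sigma_{n_i}$. The covariance matrix becomes $I+K$ with $K\succeq0$. Define $R\succeq0$ so that the $V_{\text{-}t}$ block of $I+R$ is the covariance of the rescaled auxiliary measurements given $Y_{V_t}$, with all other entries of $R$ zero. Then $1+R_{vv}\le\kappa$ on $W$. For $q\in[0,1]^V$ and $Q=\operatorname{diag}(q)$, let

$$f(q)=\log|I+QK|-\log|I+QR|.$$

By (2), $f(1_X)=2F(X)$. The function $f$ need not be concave. We therefore introduce weights $z\in[0,\infty)^V$ and set

$$q_v(z)=\begin{cases}\min\{1,z_v/\kappa\},&v\in V_{\text{-}t},\\ \vartheta(z_v),&v\in V_t,\end{cases}\qquad \vartheta(u)=1-\max\{0,1-u/2\}^2.$$

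**Lemma 1.** *The function $f$ is nondecreasing in each coordinate. The function $\tilde f(z)=f(q(z))$ is concave and nondecreasing, and $\tilde f(0)=0$.*

The next lemma controls $f$ along the ray towards a selection.

**Lemma 2.** *For each $X\subseteq W$ there are $s_1,\dots,s_{|X|}\ge0$ such that*

$$2F(X)=\sum_j\log(1+s_j),\qquad f(\theta1_X)\ge\sum_j\log(1+\theta s_j)\quad(0\le\theta\le1).$$

*Moreover, $F(X)\le\kappa\sum_{v\in X}F(\{v\})$.*

Both lemmas are proved in Appendix B.

## 4 Approximation Algorithm

We allow the algorithm an integer budget $N'=\beta N$ with $\beta\ge1$. The original problem is the case $\beta=1$. Fix $\delta\in(0,1/2)$ and put

$$\eta=\delta/4,\qquad b=(1-2\eta)N',\qquad \rho=\max_vK_{vv},\qquad c(y)=y-1-\log y.$$

Let $\mathcal Y$ consist of $1,(1+\eta)^{-1},(1+\eta)^{-2},\dots$, ending with the first term below $1/(1+\rho)$. By Lemma 1, the function

$$\Psi(z)=\min_{y\in\mathcal Y}\ \bigl[\tilde f(yz)+b\,c(y)\bigr]$$

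is concave and nonnegative. For $C\in\{K,R\}$, define

$$Z_j^C(q)=\sum_{|X|=j}\ |I+C_{XX}|\prod_{v\in X}q_v\prod_{v\notin X}(1-q_v).$$

The algorithm has four steps.

1. If $N'\ge|W|$, return $W$. If $N'^2e^{-\eta^2N'/2}>\eta\delta$, find $X^*$ by exhaustive search and return it.
2. Among $z\ge0$ supported on $W$ with $\sum_vz_v\le b$, find one with $\Psi(z)\ge(1-\eta)\max\Psi$.
3. For each $y\in\mathcal Y$ and $j\le N'$ with $Z_j^R(q(yz))>0$, round $q=q(yz)$ one fractional coordinate at a time. Among the values $0$ and $1$ that keep $Z_j^R>0$, choose one with the larger ratio $Z_j^K/Z_j^R$.
4. Return the best set obtained. Since $F$ is nondecreasing, it may be padded to size $N'$.

**Theorem 1 (Time Complexity).** *Steps 2–4 use a number of real arithmetic operations polynomial in $|V|$, $1/\delta$ and $\log(2+\rho)$. Exhaustive search occurs only if $N'=O(\delta^{-2}\log(1/\delta))$. Thus the algorithm is deterministic and polynomial for each fixed $\delta$.*

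Appendix C gives the proof.

**Performance Guarantee.** The following lemma, proved in Appendix D, shows that rounding recovers the term $b\,c(y)$ as well as the value of $\tilde f$.

**Lemma 3.** *Steps 3 and 4 return a set $X$ with*

$$F(X)\ge\tfrac12\Psi(z)-\kappa N'e^{-\eta^2N'/2}F(X^*).$$

Define

$$\alpha(\kappa,\beta)=\inf_{s>0,\ 0<y\le1}\frac{\log(1+\beta ys/\kappa)+\beta c(y)}{\log(1+s)},\qquad\alpha(\kappa)=\alpha(\kappa,1).\tag{3}$$

Taking $y=1$ and letting $s\to\infty$ or $s\to0$ gives $\alpha(\kappa,\beta)\le\min\{1,\beta/\kappa\}$.

**Theorem 2.** *On every instance with residual ratio $\kappa$, the algorithm selects $X\subseteq W$ with $|X|\le\beta N$ and*

$$F(X)\ge\bigl(\min\{\alpha(\kappa,\beta),\ 0.46+0.27\beta\}-\delta\bigr)F(X^*).$$

*If $W$ contains no target tuple, the factor is $\alpha(\kappa,\beta)-\delta$.*

The proof is in Appendix E. The factor is evaluated in Appendix F, with the following outcome.

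**Proposition 1.**

1. *For $\kappa\ge2$, $\alpha(\kappa)=1/\kappa$.*
2. *For $1\le\kappa\le2$, $\alpha(\kappa)\ge0.27+0.46/\kappa$. Also, $\alpha(3/2)\ge0.633>1-1/e$ and $\alpha(6/5)<0.73$.*
3. *For $\beta>1$, $\alpha(\kappa,\beta)=1$ if and only if $e\kappa\le\beta^\beta/(\beta-1)^{\beta-1}$.*

By part 3, a budget of $2N$ achieves $(1-\delta)F(X^*)$ when $\kappa\le4/e$. A budget of $\lceil(\kappa+1)N\rceil$ always does.

**Optimality of the Guarantee.** Appendix G proves that (3) is an upper limit for all efficient algorithms.

**Theorem 3.** *Fix $\kappa>1$, $\beta\ge1$ and $\delta>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm finds, with probability at least $2/3$ on every instance with residual ratio $\kappa$, a set $X$ with*

$$|X|\le\beta N\quad\text{and}\quad F(X)\ge(\alpha(\kappa,\beta)+\delta)F(X^*).$$

*This holds for $M=2$, with either $W=V$ or $W=V_{\text{-}t}$, in each of two classes:*

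- *(a) models in which all measurements are conditionally independent given a finite latent Gaussian vector;*
- *(b) CMOGP models with Gaussian kernels, where the dimension of the locations is part of the input.*

Hence Theorem 2 is optimal for $\beta=1$ and all $\kappa\ge6/5$, and for $\beta\ge2$ and all $\kappa>1$. When the target cannot be sampled, it is optimal for all $\beta\ge1$ and $\kappa>1$.

Finally, we return to the hypothesis of (1), which is

$$\Sigma_{vv|\widetilde X\cup(V_t\setminus X_t)}-\Sigma_{vv|X\cup V_t}\le\epsilon_1\quad\text{for all }\widetilde X\subseteq X\subseteq V,\ v\in V_{\text{-}t}\setminus X,\tag{4}$$

with $\epsilon=\frac12\log(1+\epsilon_1/\min_i\sigma_{n_i}^2)$. Appendix H proves the following.

**Corollary 1.** *Let $W=V$ and $\beta=1$. Run the algorithm once on $V$ and once on $V_t$, and keep the better set $X$. It satisfies Theorem 2. If (4) holds, it also satisfies*

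$$F(X)\ge(0.73-\delta)(F(X^*)-N\epsilon).$$

## 5 Discussion

The standard multiplicative guarantee for a non-submodular criterion is $1-e^{-\gamma}$, where $\gamma$ is the submodularity ratio (Das and Kempe 2018). At residual ratio $\kappa$, the ratio $\gamma$ can be as low as $1/\kappa+o(1)$ (Appendix G). That theorem therefore cannot give more than $1-e^{-1/\kappa}$ in terms of $\kappa$. The factor of Theorem 2 is strictly larger for every $\kappa$, by Proposition 1 and the inequalities $1-e^{-u}<u$ and $1-e^{-u}\le1-2/e+u/e$ for $u>0$. The table lists numerical values for $\beta=1$, omitting $\delta$.

| $\kappa$ | $1$ | $6/5$ | $3/2$ | $2$ | $4$ |
|---|---|---|---|---|---|
| $1-e^{-1/\kappa}$ | 0.632 | 0.565 | 0.487 | 0.393 | 0.221 |
| Guarantee (Theorem 2) | 0.730 | 0.722 | 0.633 | 0.500 | 0.250 |
| Limit (Theorem 3) | – | 0.722 | 0.633 | 0.500 | 0.250 |

The results have three limitations. The two bounds differ when $\alpha(\kappa,\beta)>0.46+0.27\beta$, which for $\beta=1$ requires $\kappa<6/5$. The hard instances use high-dimensional locations, so better factors may be possible in the plane. The algorithm is slower than greedy selection, especially in its exhaustive branch, and has not been tested empirically.

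## 6 Related Work

The closest work is Zhang et al. (2016), from which we take the problem and the criterion. Krause and Guestrin (2005) prove submodularity of information gain under conditional independence. Without that assumption, Bian et al. (2017) and Jagalur-Mohan and Marzouk (2021) analyze greedy rules through submodularity ratios and related parameters. Harshaw et al. (2019) show that $1-e^{-\gamma}$ is optimal in the value-oracle model, whereas our algorithm uses the covariance matrix. Hübotter et al. (2024) prove convergence rates for transductive active learning under submodularity or weak submodularity.

The case $W=V_{\text{-}t}$ is maximum-entropy remote sampling with noisy observations. Anstreicher et al. (2001) prove that remote sampling is NP-hard. They and Ponte, Fampa, and Lee (2026) develop concave upper bounds for branch-and-bound, also by reparametrizing a difference of log-determinants. We know of no earlier tight approximation factor for either problem.

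Our rounding distributions are the regularized determinantal point processes of Dereziński, Liang, and Mahoney (2020). These extend the proportional volume sampling of Nikolov, Singh, and Tantipongpipat (2019), whose derandomization Step 3 follows. The design guarantees in both works require a budget at least the (effective) dimension, which is not assumed here. The hardness construction adapts the partition systems of Feige (1998), with random orthonormal bases in place of partitions. The numerator of (3), minimized over $y$, is the known logarithmic integral of the Marchenko–Pastur law (Verdú and Shamai 1999).

## 7 Conclusion

Active learning of an MOGP admits a multiplicative guarantee without any submodularity condition (Theorem 2). The factor is optimal for all $\kappa\ge6/5$ at the original budget, and for all $\kappa>1$ once the budget is at least doubled (Theorem 3). The exact threshold for $\kappa$ near $1$ at the original budget remains open, as does the best factor for low-dimensional domains.

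## References

- Álvarez, M. A., and Lawrence, N. D. 2011. Computationally efficient convolved multiple output Gaussian processes. *JMLR* 12.
- Anstreicher, K. M.; Fampa, M.; Lee, J.; and Williams, J. 2001. Maximum-entropy remote sampling. *Discrete Appl. Math.* 108.
- Ben-Tal, A., and Nemirovski, A. 2001. *Lectures on Modern Convex Optimization*. SIAM.
- Bian, A. A.; Buhmann, J. M.; Krause, A.; and Tschiatschek, S. 2017. Guarantees for greedy maximization of non-submodular functions with applications. *ICML*.
- Das, A., and Kempe, D. 2018. Approximate submodularity and its applications. *JMLR* 19.
- Dereziński, M.; Liang, F.; and Mahoney, M. W. 2020. Bayesian experimental design using regularized determinantal point processes. *AISTATS*.
- Feige, U. 1998. A threshold of ln n for approximating set cover. *J. ACM* 45.
- Harshaw, C.; Feldman, M.; Ward, J.; and Karbasi, A. 2019. Submodular maximization beyond non-negativity. *ICML*.
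- Hübotter, J.; Sukhija, B.; Treven, L.; As, Y.; and Krause, A. 2024. Transductive active learning: Theory and applications. *NeurIPS*.
- Jagalur-Mohan, J., and Marzouk, Y. 2021. Batch greedy maximization of non-submodular functions. *JMLR* 22.
- Krause, A., and Guestrin, C. 2005. Near-optimal nonmyopic value of information in graphical models. *UAI*.
- Meckes, E. 2019. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.
- Nikolov, A.; Singh, M.; and Tantipongpipat, U. 2019. Proportional volume sampling and approximation algorithms for A-optimal design. *SODA*.
- Ponte, G.; Fampa, M.; and Lee, J. 2026. The hyper-scaled NLP bound for maximum-entropy remote sampling. arXiv:2601.20970.
- Raz, R. 1998. A parallel repetition theorem. *SIAM J. Comput.* 27.
- Verdú, S., and Shamai, S. 1999. Spectral efficiency of CDMA with random spreading. *IEEE Trans. Inf. Theory* 45.
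- Zhang, Y.; Hoang, T. N.; Low, K. H.; and Kankanhalli, M. 2016. Near-optimal active learning of multi-output Gaussian processes. *AAAI*; arXiv:1511.06891.

## A Derivation of Criterion (2)

Zhang et al. define $F$ through inducing measurements $L_U$, given which measurements on disjoint sets are treated as independent. Under this property, their criterion is

$$\begin{aligned}&H(Y_{X_t}|L_U)-I(L_U;Y_{V_t\setminus X_t}|Y_X)+I(L_U;Y_{V_t})\\&=H(Y_{X_t}|L_U)+H(Y_{V_t\setminus X_t}|L_U)+I(L_U;Y_{V_t})-H(Y_{V_t\setminus X_t}|Y_X)\\&=H(Y_{V_t})-H(Y_{V_t\setminus X_t}|Y_X).\end{aligned}$$

We take the last line as the definition for every model. By the chain rule, both forms in (2) equal

$$H(Y_X)+H(Y_{V_t})-H(Y_{X\cup V_t})=I(Y_{X_{\text{-}t}};Y_{V_t})+H(Y_{X_t}|Y_{X_{\text{-}t}}).\tag{5}$$

## B Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Write $K_{uv}=a_u^\top a_v$, and let

$$P(q)=I+\sum_{v\in V_t}a_va_v^\top+\sum_{v\in V_{\text{-}t}}q_va_va_v^\top.$$

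For auxiliary $u,v$, the matrix inversion lemma gives $R_{uv}=a_u^\top P(0)^{-1}a_v$. Hence $|I+QR|=|P(q)|/|P(0)|$.

Let $B$ have rows $\sqrt{1-q_v}\,a_v^\top$ for $v\in V_t$. Then $P(q)-B^\top B=I+\sum_vq_va_va_v^\top$, which is positive definite with determinant $|I+QK|$. Therefore

$$f(q)=\log|P(0)|+\log|I-BP(q)^{-1}B^\top|.$$

This expression is nondecreasing in the auxiliary coordinates. Monotonicity in the target coordinates holds because $|I+QR|$ does not involve them.

The map $(B,P)\mapsto BP^{-1}B^\top$ is jointly matrix convex, since $S\succeq BP^{-1}B^\top$ is equivalent to $\left(\begin{smallmatrix}S&B\\B^\top&P\end{smallmatrix}\right)\succeq0$. The log-determinant is concave and monotone. So $f$ is jointly concave in the variables $q_v$ for $v\in V_{\text{-}t}$ and $\sqrt{1-q_v}$ for $v\in V_t$.

The first group of variables is concave in $z$, and $f$ is nondecreasing in it. The second group, $\max\{0,1-z_v/2\}$, is convex in $z$, and $f$ is nonincreasing in it. Thus $\tilde f$ is concave and nondecreasing. Clearly $\tilde f(0)=0$. ∎

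*Proof of Lemma 2.* Put $A=X_{\text{-}t}$, $T=X_t$, $\Delta=K_{AA}-R_{AA}\succeq0$, and

$$S_\theta=K_{TT}-\theta K_{TA}(I+\theta K_{AA})^{-1}K_{AT},\qquad J_\theta=\Delta^{1/2}(I+\theta R_{AA})^{-1}\Delta^{1/2}.$$

The Schur determinant formula gives

$$f(\theta1_X)=\log|I+\theta S_\theta|+\log|I+\theta J_\theta|.$$

For $\theta\le1$ we have $S_\theta\succeq S_1\succeq0$ and $J_\theta\succeq J_1\succeq0$. Taking the $s_j$ to be the eigenvalues of $S_1$ and $J_1$ proves the first claim.

Since $S_1\preceq K_{TT}$ and $J_1\preceq\Delta$, Hadamard's inequality gives

$$2F(X)\le\sum_{v\in T}\log(1+K_{vv})+\sum_{v\in A}\log(1+\Delta_{vv}).$$

Each target term equals $2F(\{v\})$. For $v\in A$,

$$2F(\{v\})=\log\Bigl(1+\frac{\Delta_{vv}}{1+R_{vv}}\Bigr)\ge\log(1+\Delta_{vv}/\kappa)\ge\kappa^{-1}\log(1+\Delta_{vv}).\qquad∎$$

## C Proof of Theorem 1

We count logarithms and square roots as operations. The grid has $O(\eta^{-1}\log(2+\rho))$ points. A value and a supergradient of $\Psi$ require $O(|V|^3)$ operations per grid point.

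For a concave function on an $n$-dimensional simplex, the ellipsoid method comes within $\eta$ times the function's range of the maximum in $O(n^2\log(n/\eta))$ such evaluations (Ben-Tal and Nemirovski 2001). Since $\Psi\ge0$, this implements Step 2.

Expansion in principal minors gives

$$\sum_jZ_j^C(q)\,\tau^j=\bigl|(I-Q)+\tau\,Q^{1/2}(I+C)Q^{1/2}\bigr|.\tag{6}$$

Each $Z_j^C$ is therefore computed by interpolation. Step 3 needs $O(|\mathcal Y||V|^2)$ of these values. The bound on $N'$ in the exhaustive branch follows from the inequality in Step 1. ∎

## D Proof of Lemma 3

We first describe the distribution of the size of a selection.

**Lemma 4.** *Let $C_{uv}=a_u^\top a_v$. Then $p^C(j)=Z_j^C(q)/|I+QC|$ is the law of a sum of independent Bernoulli variables, with mean*

$$m^C=\sum_vq_v\Bigl[1+(1-q_v)\,a_v^\top\bigl(I+\textstyle\sum_uq_ua_ua_u^\top\bigr)^{-1}a_v\Bigr]\le\sum_vq_v(1+C_{vv}).$$

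*Proof.* The two matrices in (6) are positive semidefinite. Their sum is positive definite, with determinant $|I+QC|$. Diagonalizing them simultaneously by congruence gives $\sum_jp^C(j)\tau^j=\prod_i(1-p_i+p_i\tau)$ with $p_i\in[0,1]$.

Give each set $X$ its weight in the definition of $Z^C_{|X|}$. The sets containing $v$ have total weight $q_v$ times the value of $|I+QC|$ at $q_v=1$. Apply the matrix determinant lemma and sum over $v$. ∎

*Main Proof.* Write $m^C(y)$ for the mean at $q=q(yz)$. We have $q_v\le yz_v$ on $V_t$ and $q_v\le yz_v/\kappa$ on $V_{\text{-}t}$. Lemma 4 gives

$$m^R(y)\le yb,\qquad m^K(y)\le(1+\rho)yb.$$

Also, $m^K(y)/y$ is nonincreasing in $y$, because both $q_v(yz)/y$ and the bracket in Lemma 4 are.

Choose the smallest $y\in\mathcal Y$ with $m^K(y)\ge b$, or $y=1$ if there is none. The smallest grid point has $m^K<b$. So in either case

$$m^K(y)\le(1+\eta)b\le(1-\eta)N'.\tag{7}$$

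The laws $p^K$ and $p^R$ have the same support. We claim that

$$\mathrm{KL}(p^K\|p^R)\ge b\,c(y).\tag{8}$$

This is trivial for $y=1$. For $y<1$,

$$\mathrm{KL}(p^K\|p^R)\ge m^K\log\frac1y-\log\sum_jp^R(j)y^{-j}\ge b\log\frac1y-yb\Bigl(\frac1y-1\Bigr)=b\,c(y).$$

The first inequality is the variational formula for relative entropy with test function $j\log(1/y)$. The second uses $m^K\ge b$, the Bernoulli representation of $p^R$, and $m^R\le yb$.

For $j$ in the support, put

$$r_j=\log\frac{Z_j^K(q)}{Z_j^R(q)}=f(q)+\log\frac{p^K(j)}{p^R(j)}.$$

By (8), $\sum_jp^K(j)r_j\ge f(q)+b\,c(y)\ge\Psi(z)$. The number $e^{r_j}$ is a weighted average of $e^{2F(X')}$ over $j$-element sets $X'\subseteq W$. Lemma 2 therefore gives $r_j\le2\kappa jF(X^*)$.

The functions $Z_j^K$ and $Z_j^R$ are nonnegative, affine in each coordinate, and vanish together. Hence their ratio never decreases during Step 3. The rounding ends at a $j$-element set $X'$, where the ratio is $e^{2F(X')}$. So the returned set has $2F(X)\ge r_j$ for all $j\le N'$ in the support. As $F(X)\ge0$,

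$$2F(X)\ge\Psi(z)-2\kappa F(X^*)\sum_{j>N'}j\,p^K(j).$$

Let $J\sim p^K$ be the sum of independent Bernoulli variables $J_i$ with means $p_i$. Then

$$\sum_{j>N'}j\,p^K(j)=\sum_ip_i\Pr(J-J_i\ge N')\le N'\Pr(J\ge N')\le N'e^{-\eta^2N'/2}.$$

The last step is Markov's inequality for $(1-\eta)^{-J}$, together with (7). ∎

## E Proof of Theorem 2

Let $\operatorname{kl}(a\|\theta)=a\log\frac a\theta+(1-a)\log\frac{1-a}{1-\theta}$. Two scalar estimates come first.

**Lemma 5.** *Let $0<a<1$. Let $\theta(y)>0$ be increasing on $(0,1]$, with $\theta(y_a)=a$. If*

$$h(y)=c(y)-\operatorname{kl}(a\|\theta(y))\ge0\quad\text{on }(0,y_a],$$

*then $\log(1+\theta(y)s)+c(y)\ge a\log(1+s)$ for all $s\ge0$ and $0<y\le1$. In particular, this holds if $h'\le0$ on $(0,y_a]$.*

*Proof.* If $\theta(y)\ge a$, use $\log(1+as)\ge a\log(1+s)$. Otherwise, the weighted AM–GM inequality gives

$$\log\bigl((1-\theta)+\theta(1+s)\bigr)\ge a\log(1+s)-\operatorname{kl}(a\|\theta).$$

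The last claim follows from $h(y_a)=c(y_a)\ge0$. ∎

**Lemma 6.** *For $\beta\ge1$, $s\ge0$ and $0<y\le1$,*

$$\log(1+\vartheta(\beta y)s)+\beta c(y)\ge\min\{1,\ 0.46+0.27\beta\}\log(1+s).$$

*Proof.* The left side is concave and nondecreasing in $\beta$. It suffices to treat $\beta=1$ and $\beta=2$.

For $\beta=1$, apply Lemma 5 with $\theta(y)=y-y^2/4$ and $a=0.73$. Here

$$h'(y)=1-\Bigl(\frac{0.27}y+\frac{0.54}{2-y}\Bigr)-\frac{0.73}{4-y}.$$

On $(0,0.6]$, the bracket is decreasing and exceeds $0.83$, while the last fraction exceeds $0.18$. On $[0.6,1]$, the bracket is at least $0.135(1+\sqrt2)^2>0.786$ by Cauchy–Schwarz, while the last fraction exceeds $0.214$. Thus $h'<0$.

For $\beta=2$, put $\theta=y(2-y)\le1$. Then $\log(1+\theta s)\ge\log\theta+\log(1+s)$, and

$$\log\theta+2c(y)=2\operatorname{artanh}(1-y)-2(1-y)\ge0.\qquad∎$$

*Main Proof.* Let $a=\min\{\alpha(\kappa,\beta),0.46+0.27\beta\}\le1$. The claim is immediate if Step 1 returns a set. It is also immediate if $\kappa>N'/\delta$, since then $a\le\beta/\kappa<\delta$. Otherwise $\kappa N'e^{-\eta^2N'/2}\le\eta$.

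The point $z^*=(1-2\eta)\beta1_{X^*}$ is feasible in Step 2. Fix $y\in\mathcal Y$ and put $\theta=\min\{1,\beta y/\kappa,\vartheta(\beta y)\}$. With the $s_j$ of Lemma 2 for $X^*$,

$$\begin{aligned}\tilde f(yz^*)+b\,c(y)&\ge(1-2\eta)\bigl[\tilde f(\beta y1_{X^*})+\beta Nc(y)\bigr]\\&\ge(1-2\eta)\sum_j\bigl[\log(1+\theta s_j)+\beta c(y)\bigr]\\&\ge(1-2\eta)\,2aF(X^*).\end{aligned}$$

The first inequality uses concavity and $\tilde f(0)=0$. The second uses monotonicity of $f$, Lemma 2, and $c\ge0$. The third uses $a\le1$, definition (3), or Lemma 6, according to which term attains $\theta$. Lemma 3 now gives

$$F(X)\ge\bigl[(1-\eta)(1-2\eta)a-\eta\bigr]F(X^*)\ge(a-\delta)F(X^*).$$

If $W$ has no target tuple, omit $\vartheta(\beta y)$ from $\theta$ and take $a=\alpha(\kappa,\beta)$. ∎

## F Proof of Proposition 1

For $\theta(y)=y/\kappa$, the function in Lemma 5 has

$$h'(y)=1-\frac{(1-a)\kappa}{y(\kappa-y)}.$$

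*Part 1.* Take $a=1/\kappa$, so that $y_a=1$. For $\kappa\ge2$ and $y\le1$ we have $y(\kappa-y)\le\kappa-1$, so $h'\le0$. Hence $\alpha(\kappa)\ge1/\kappa$. The reverse inequality was noted after (3).

*Part 2.* Lemma 6 and $\vartheta(y)\le y$ give $\alpha(1)\ge0.73$. By (3), $\alpha$ is concave and nondecreasing in $1/\kappa$. Interpolating with $\alpha(2)=1/2$ proves the first bound.

For $\kappa=3/2$ and $a=0.633$, the only interior local minimum of $h$ is at $y_1=(3/2-\sqrt{0.048})/2$. There $c(y_1)>0.0860$ and $\operatorname{kl}(a\|y_1/\kappa)<0.0858$. Since also $h(y_a)\ge0$ and $h(0^+)=\infty$, Lemma 5 applies.

For $\kappa=6/5$, the choice $y=1/2$, $s=12/5$ in (3) gives $(2\log2-\frac12)/\log3.4<0.725$.

*Part 3.* We have $\inf_{s>0}\log\frac{1+\theta s}{1+s}=\min\{0,\log\theta\}$. So $\alpha(\kappa,\beta)=1$ exactly when $\log(\beta y/\kappa)+\beta c(y)\ge0$ on $(0,1]$. The minimum is at $y=1-1/\beta$, which gives the stated condition. ∎

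## G Proof of Theorem 3

We use two published results.

**Label cover** (Raz 1998; Feige 1998). An instance is a simple biregular bipartite graph on $\mathcal U\cup\mathcal R$, with a map $\pi_e$ from left labels to right labels on each edge. Labels $a$ at $u$ and $\ell$ at $r$ satisfy $e=(u,r)$ if $\pi_e(a)=\ell$. For each $\zeta>0$ there are label sets of constant size for which it is NP-hard to distinguish two cases: some labeling satisfies every edge (*yes*), or none satisfies more than a fraction $\zeta$ (*no*).

**Concentration** (Meckes 2019, Theorem 5.17). Take independent Haar matrices from special orthogonal groups, each of size at least $n\times n$. A function of them that is $\lambda$-Lipschitz in the joint Frobenius norm exceeds its mean by $u$ with probability at most $\exp(-(n-2)u^2/(24\lambda^2))$.

We also use an elementary fact.

**(L)** On matrices $\Phi$ with $d$ columns, $\log|I+\Phi^\top\Phi|$ is $\sqrt d$-Lipschitz in the Frobenius norm. Indeed, its gradient $2\Phi(I+\Phi^\top\Phi)^{-1}$ has all singular values at most $1$.

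### Construction

By (3), we can fix $s>0$, $y\in(0,1]$ and $\nu\in(0,\kappa-1)$ such that, with $s'=s/(1+\nu)$,

$$\Theta:=\log(1+\beta ys')+\beta c(y)<(\alpha(\kappa,\beta)+\delta)\log(1+s).\tag{9}$$

Let $k$ be a large constant and $\zeta=k^{-7}$. Take a label cover instance of size $n$, with right degree $D$ and $\Lambda$ left labels. Terms $o(1)$ refer to $n\to\infty$. Constants in error terms that display $k$ depend only on $s,\nu,\beta$.

A *star* $\sigma=(e_1,\dots,e_k)$ is an ordered tuple of edges with a common right endpoint, with repetitions allowed. Give each star a block $\mathbb R^{kn}$. The direct sum of these blocks is $\mathbb R^N$, where $N=kn|\mathcal R|D^k$ will be the budget. For each star $\sigma$ and right label $\ell$, draw a Haar matrix $O_{\sigma\ell}\in SO(kn)$. Split it into blocks $O_{\sigma\ell}^1,\dots,O_{\sigma\ell}^k$ of $n$ columns each.

Let $m=N/|\mathcal U|$. For $u\in\mathcal U$ and a left label $a$, form $G_{ua}$ by collecting the columns of $O_{\sigma,\pi_{e_j}(a)}^j$, placed in block $\sigma$, over all pairs $(\sigma,j)$ with $e_j$ incident to $u$. By biregularity there are $m/n$ such pairs. The $m$ columns are orthonormal, since within one star $u$ always uses the same edge.

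Draw a Haar matrix $O_{ua}\in SO(m)$. The *bundle* $(u,a)$ consists of $m$ auxiliary tuples $v$, one for each column $g_v$ of $G_{ua}O_{ua}$.

In a second space, give each pair $(r,\ell)$ a block $\mathbb R^p$, where $p=N/(k|\mathcal R|)$. For $v$ in bundle $(u,a)$, draw a uniform unit vector $w_v$ in the sum of the blocks $(r,\pi_e(a))$ over edges $e=(u,r)$. All draws are independent.

Let $L$ and $L'$ be independent standard Gaussian vectors in the two spaces. With independent unit noises, set

$$Y_v=\sqrt s\,g_v^\top L+\sqrt\nu\,w_v^\top L'+\varepsilon_v.$$

For each $i=0,\dots,N$, create $N^3$ target measurements $(2\pi e)^{-1/2}(L_i/\sqrt N+\varepsilon)$, each with its own unit noise, where $L_0=0$. Given all of them, $L$ has covariance $I/(1+N^2)$. Thus $\Sigma_{vv|V_t}=1+\nu+o(1)<\kappa$, and the instance is in class (a).

### The yes case

Let $X$ be the union of the bundles named by a satisfying labeling, so that $|X|=N$. All positions of a star use the same matrix $O_{\sigma\ell}$. Hence the vectors $g_v$, $v\in X$, are orthonormal. The vectors $w_v$ span at most $p|\mathcal R|=N/k$ dimensions. If $\lambda_i$ are the eigenvalues of their Gram matrix, then

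$$2F(X)=\sum_{i=1}^N\log\frac{1+s+\nu\lambda_i}{1+s/(1+N^2)+\nu\lambda_i}\ge N\bigl[(1-1/k)\log(1+s)-o(1)\bigr].\tag{10}$$

Each $v\in X$ has $2F(\{v\})\le\log(1+s')$. The derivation of (10) does not use (9), so we may let $s\to0$, $k\to\infty$ and $\nu\to\kappa-1$ in it. This proves the bound on the submodularity ratio quoted in Section 5.

### The no case

Each target measurement has entropy at most $1/(2N)$. By (5) and data processing, every $X$ with $|X|\le\beta N$ has

$$F(X)\le I(L;Y_{X_{\text{-}t}})+\beta/2.$$

So fix a set $X$ of at most $\beta N$ auxiliary tuples before the random draws. We bound $\mathbb E\,I(L;Y_X)$ and then take a union bound.

Let $x_{ua}$ be the fraction of bundle $(u,a)$ in $X$. Define

$$x_u=\sum_ax_{ua},\qquad x_{e\ell}=\sum_{a:\,\pi_e(a)=\ell}x_{ua}\quad(e=(u,r)),\qquad x_{r\ell}=\mathbb E_{e\ni r}\,x_{e\ell}.$$

Subscripted expectations are uniform averages. Then $\mathbb E_ux_u=\mathbb E_r\sum_\ell x_{r\ell}\le\beta$.

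Call $u$ *overloaded* if $x_u>k^2$. Let $X^1$ be the part of $X$ at overloaded vertices, and $X^0=X\setminus X^1$. Write $x^0$ for the weights of $X^0$. For any $\chi_{r\ell}\ge0$ with $\sum_\ell\chi_{r\ell}\le T$ for all $r$,

$$\mathbb E_r\sum_\ell x_{r\ell}^0\chi_{r\ell}\le k^2T\zeta.\tag{11}$$

To see this, label $u$ by $a$ with probability $x_{ua}^0/k^2$ and $r$ by $\ell$ with probability $\chi_{r\ell}/T$, independently. Assign any remaining probability arbitrarily. The expected fraction of satisfied edges is at most $\zeta$.

*Step 1: overloaded vertices.* The chain rule and the fact that conditioning lowers entropy give

$$I(L;Y_X)\le I(L;Y_{X^1})+H(Y_{X^0})-\sum_{v\in X^0}H(Y_v|L,Y_{X\setminus\{v\}}).\tag{12}$$

At most a fraction $\beta/k^2$ of the left vertices are overloaded, and they meet at most a fraction $\beta/k$ of the stars. The Gram matrix of $\{g_v:v\in X^1\}$ thus has rank at most $\beta N/k$ and trace at most $\beta N$. Revealing $L'$ can only increase the information about $L$. Using $\log(1+u)\le\sqrt u$ and Cauchy–Schwarz,

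$$2I(L;Y_{X^1})\le\beta N\sqrt{s/k}.$$

*Step 2: the unrelated variation cannot be cancelled.* For $v\in X^0$, let

$$M_v=\sum_{v'\in X\setminus\{v\}}w_{v'}w_{v'}^\top,\qquad P_v=I-(I+\nu M_v)^{-1},\qquad\tau_v=w_v^\top P_vw_v\in[0,1].$$

The variance of $Y_v$ given $L$ and $Y_{X\setminus\{v\}}$ is $1+\nu-\nu\tau_v$. By concavity, its logarithm is at least $(1-\tau_v)\log(1+\nu)$.

The matrix $\mathbb E\sum_{v'\in X}w_{v'}w_{v'}^\top$ is block diagonal. Its block $(r,\ell)$ is $\frac N{|\mathcal R|p}x_{r\ell}I=kx_{r\ell}I$. We have $P_v\preceq I$ and $P_v\preceq\nu M_v$, and $w_v$ is independent of $P_v$. Hence

$$\frac1N\sum_{v\in X^0}\mathbb E\tau_v\le\mathbb E_r\sum_\ell x_{r\ell}^0\min\{1,\nu kx_{r\ell}\}\le\frac\beta k+\nu k^6\zeta=O(1/k).$$

For the second inequality, the vertices $r$ with $\sum_\ell x_{r\ell}>k^3$ form a fraction at most $\beta/k^3$, and each contributes at most $k^2$. The remaining vertices are covered by (11) with $T=k^3$.

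The Gram matrix of the $w_v$ has expectation $I$. By Jensen's inequality, replacing it by $I$ can only increase $\mathbb EH(Y_{X^0})$. The terms $|X^0|\log(1+\nu)$ then cancel in (12), leaving

$$2\,\mathbb EI(L;Y_X)\le\mathbb E\log\Bigl|I+s'\sum_{v\in X^0}g_vg_v^\top\Bigr|+O(N/\sqrt k).\tag{13}$$

*Step 3: averaging within bundles.* For $x=x_{ua}^0$, put $y_{ua}=1-x+xy$ and $q_{ua}=xy/y_{ua}\le x$. Direct substitution gives

$$\operatorname{kl}(x_{ua}^0\|q_{ua})+c(y_{ua})=x_{ua}^0\,c(y).\tag{14}$$

Fix $G_{ua}$ and a matrix $A\succ0$. Let $S$ contain each tuple of the bundle independently with probability $q_{ua}$. The determinant is affine in each rank-one term, so

$$\mathbb E\Bigl|A+s'\sum_{v\in S}g_vg_v^\top\Bigr|=|A+s'q_{ua}G_{ua}G_{ua}^\top|.$$

The event $|S|=xm$ has probability at least $e^{-m\operatorname{kl}(x\|q_{ua})}/(m+1)$. After averaging over $O_{ua}$, all subsets of this size have the same expected determinant. So for the part $S_{ua}$ of $X^0$ in this bundle, Jensen's inequality gives

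$$\mathbb E\log\Bigl|A+s'\sum_{v\in S_{ua}}g_vg_v^\top\Bigr|\le\log|A+s'q_{ua}G_{ua}G_{ua}^\top|+m\operatorname{kl}(x\|q_{ua})+\log(m+1).$$

Apply this to one bundle at a time, conditioning on all other draws. There are $\Lambda N/m$ bundles and $m\ge n$. The expectation on the right of (13) is therefore at most

$$\sum_\sigma\mathbb E\log\Bigl|I+\sum_\ell B_{\sigma\ell}\Bigr|+m\sum_{u,a}\operatorname{kl}(x_{ua}^0\|q_{ua})+o(N),\tag{15}$$

where

$$B_{\sigma\ell}=\sum_{j=1}^k\phi_{e_j\ell}\,O_{\sigma\ell}^j(O_{\sigma\ell}^j)^\top,\qquad\phi_{e\ell}=s'\sum_{a:\,\pi_e(a)=\ell}q_{ua}\le s'x_{e\ell}^0.$$

*Step 4: averaging within stars.* Fix a $kn\times kn$ matrix $A\succeq I$, and let $\gamma=\operatorname{tr}(A^{-1})/(kn)\le1$. Hadamard's and Jensen's inequalities give

$$\mathbb E\log|A+B_{\sigma\ell}|\le\log|A|+n\sum_j\log(1+\phi_{e_j\ell}\gamma).$$

Let $\hat x_{e\ell}=x_{e\ell}^0$ if $x_{e\ell}^0\le\sqrt k$, and $\hat x_{e\ell}=0$ otherwise. In both cases,

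$$\log(1+\phi_{e\ell}\gamma)\le ys'\hat x_{e\ell}\gamma+\sum_{a:\,\pi_e(a)=\ell}c(y_{ua})+\sqrt{s'}\,k^{-1/4}x_{e\ell}^0.$$

In the first case, use subadditivity of $\xi\mapsto\log(1+\xi)$, the tangent bound $\log(1+\xi)\le y_{ua}\xi+c(y_{ua})$, and $y_{ua}q_{ua}=yx_{ua}^0$. In the second, use $\log(1+\xi)\le\sqrt\xi$.

Put $\omega_{\sigma\ell}=(ys'/k)\sum_j\hat x_{e_j\ell}$. Since $\log(1+\xi)\ge\xi-\xi^2/2$ for $\xi\ge0$,

$$\log|A|+kn\,\omega_{\sigma\ell}\gamma\le\log|A+\omega_{\sigma\ell}I|+kn\,\omega_{\sigma\ell}^2/2.$$

The matrices $B_{\sigma\ell}$ are independent, so we may replace them by $\omega_{\sigma\ell}I$ one at a time. The first sum in (15) is then at most

$$N\,\mathbb E_\sigma\log\Bigl(1+\sum_\ell\omega_{\sigma\ell}\Bigr)+m\sum_{u,a}c(y_{ua})+\frac N2\,\mathbb E_\sigma\sum_\ell\omega_{\sigma\ell}^2+O(Nk^{-1/4}).$$

By Jensen's inequality, the first term is at most $N\log(1+\beta ys')$. Given its right endpoint, a uniform star has independent edges. So (11) with $T=k^2$ gives

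$$\mathbb E_\sigma\sum_\ell\omega_{\sigma\ell}^2\le s'^2\Bigl[\mathbb E_r\sum_\ell(x_{r\ell}^0)^2+\frac1k\mathbb E_e\sum_\ell\hat x_{e\ell}^2\Bigr]\le s'^2\bigl(k^4\zeta+\beta/\sqrt k\bigr).$$

Combining these bounds with (13)–(15) and $m\sum_{u,a}x_{ua}^0\le\beta N$,

$$2\,\mathbb EI(L;Y_X)\le N\bigl[\Theta+O(k^{-1/4})+o(1)\bigr].$$

*Step 5: all selections at once.* Regard each $w_v$ as the first column of a Haar matrix. All the Haar matrices then have size at least $n\times n$. Each block $O_{\sigma\ell}^j$ occurs in at most $\Lambda$ matrices $G_{ua}$, and

$$\|GO-G'O'\|_F\le\|G-G'\|_F+\|O-O'\|_F$$

for matrices with orthonormal columns. Thus $(g_v,w_v)_v$ is an $O(1)$-Lipschitz function of the draws.

The quantity $2I(L;Y_X)$ is a difference of two functions of the form (L), so it is $O(\sqrt N)$-Lipschitz. It exceeds its mean by $Nn^{-1/4}$ with probability $e^{-\Omega(N\sqrt n)}$. There are at most $2^{\Lambda N}$ auxiliary sets. Hence, with probability $1-o(1)$,

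$$2F(X)\le N\bigl[\Theta+O(k^{-1/4})+o(1)\bigr]\quad\text{for all }X\subseteq V\text{ with }|X|\le\beta N.\tag{16}$$

For large $k$, (9), (10) and (16) show that an algorithm with factor $\alpha(\kappa,\beta)+\delta$ distinguishes the two cases. The set in (10) is auxiliary, so this holds for both choices of $W$. The construction has polynomial size. By (L), generating it to sufficiently fine inverse-polynomial precision, with the target noise rounded upward, changes $F$ and the residual ratio by $o(1)$. This proves (a).

### Realization by Gaussian kernels

Give both types the same Gaussian smoothing kernel. With suitable length scales, the two CMOGP signals are then arbitrary constant multiples of one centered process $\psi$ with covariance $e^{-\|x-x'\|^2/2}$. The gradient $\nabla\psi(0)$ is standard Gaussian and independent of $\psi(0)$. Also,

$$\mathbb E\bigl(\psi(x)-\psi(0)-x^\top\nabla\psi(0)\bigr)^2=2+\|x\|^2-2(1+\|x\|^2)e^{-\|x\|^2/2}=O(\|x\|^4).$$

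Identify $\nabla\psi(0)$ with $(L,L')$. Put $\lambda=|V|^{-2}$ and $\psi_0=\psi(0)/\lambda$.

Place the auxiliary tuple $v$ at $\lambda(\sqrt s\,g_v,\sqrt\nu\,w_v)$, with amplitude $1/\lambda$. Place the target tuples of index $i$ at distinct points within distance $\lambda^2$ of $\lambda$ times the $i$th unit vector, or of the origin if $i=0$. Give them amplitude $1/(\lambda\sqrt N)$ in rescaled units.

Up to an $L^2$ error $O(\lambda)$, this is the previous model with $\psi_0$ added to each auxiliary signal and $\psi_0/\sqrt N$ added to each target signal. By (L), the errors change every joint entropy by $O(\lambda|V|)=o(1)$. Adding $\psi_0$ is a rank-one update, which changes every joint entropy by at most $\frac12\log(1+|V|/\lambda^2)=o(N)$. By (5), the bounds (10) and (16) persist.

It remains to check the residual ratio. Averaging the target copies estimates each $\psi_0+L_i$, $0\le i\le N$, with independent errors of variance $N^{-2}$. The variable $\psi_0+\sqrt s\,g_v^\top L$ is a linear combination of these quantities whose coefficient vector has squared norm $O(N)$. Hence $\Sigma_{vv|V_t}\le1+\nu+o(1)<\kappa$. The $L^2$ errors preserve this bound, because $\log\Sigma_{vv|V_t}$ is a difference of two log-determinants. This proves (b). ∎

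## H Proof of Corollary 1

For auxiliary $v$, take $\widetilde X=\emptyset$ and $X=V\setminus\{v\}$ in (4). This gives $\Sigma_{vv}-\Sigma_{vv|V\setminus\{v\}}\le\epsilon_1$. For every $A\subseteq V\setminus\{v\}$,

$$F(A\cup\{v\})-F(A)=\frac12\log\frac{\Sigma_{vv|A}}{\Sigma_{vv|A\cup V_t}}\le\frac12\log\frac{\Sigma_{vv}}{\Sigma_{vv|V\setminus\{v\}}}\le\epsilon.$$

The equality comes from (2). The last inequality holds because a conditional variance is at least the noise variance. Therefore $F(X_t^*)\ge F(X^*)-N\epsilon$.

The run on $V_t$ has residual ratio $1$, and $\alpha(1)\ge0.73$ by Proposition 1. By Theorem 2, it returns a set of value at least $(0.73-\delta)F(X_t^*)$. ∎
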